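# Optimal Weighted Laplace Strategies Violate the Sharing Incentive: A Counterexample and Asymptotically Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who serves several analysts from one differential privacy budget can weight their workloads, merge them, and optimize a single strategy. Pujol, Wu, Fain and Machanavajjhala (PVLDB 2021) conjectured that weighting each analyst by the inverse of her stand-alone error satisfies the Sharing Incentive: nobody does worse than she would alone with her share of the budget.

We work in their model, the Laplace matrix mechanism, with optimal strategy selection. We disprove the conjecture with two analysts, equal shares and five cells. For $k\to\infty$ analysts on unrestricted domains, the worst-case increase in an analyst's error tends to a factor of $2^{4/3}\approx2.52$ for equal shares, and is $(1+o(1))(16k/27)^{2/3}$ for arbitrary shares.

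Multiplying each weight by the analyst's share keeps the factor below $2^{4/3}$ on every instance. No smaller constant is possible for a rule that computes each weight from that analyst's workload, her share and $k$, and ignores the order of cells and queries. Even weights tuned to the whole instance can fail. Such weights do suffice, in expectation, when combined with a lottery over optimal strategies.

## 1 Introduction

Statistical agencies often publish one private release for many users. Each user is entitled to part of the privacy budget, and has reason to pool it only if pooling does not raise her error. Pujol et al. [1] formalized this requirement as the Sharing Incentive.

### 1.1 The weighting problem

The Waterfilling Mechanism of [1] satisfies the Sharing Incentive by selecting a strategy for each analyst separately. In the experiments of [1], lower total error came from *Collect First* mechanisms, which optimize one strategy for a weighted union of the workloads.

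Uniform weights violate the Sharing Incentive. The *Weighted Utilitarian Mechanism* instead divides each analyst's error by her stand-alone error. No violation was found for it, and Conjecture 1 of [1] states that none exists.

The difficulty in settling this is that strategy selection under Laplace noise is not convex. A counterexample must rule out every competing strategy, with any number of rows and entries of either sign.

### 1.2 Contributions

We ask: *how much protection can weights give to an individual analyst?* Our results concern the Laplace matrix mechanism with optimal selection.

- We disprove the conjecture with a five-cell histogram and its total (Theorem 1).
- We give corrected weights under which every analyst has less than $2^{4/3}$ times her stand-alone error (Theorem 2).
- We determine the asymptotic worst case of the original weights, including the leading constant (Theorem 3). We also show that $2^{4/3}$ is the best constant for the local rules defined in Section 4 (Theorem 4). These lower bounds use only one-way marginals, on very large domains.
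- We construct a two-analyst instance on which no analyst weights satisfy the Sharing Incentive (Theorem 5). Suitable weights together with a lottery always satisfy it in expectation (Theorem 6).

The main tools are two lower bounds on Laplace strategies: a trade-off between a histogram and its total (Lemma 3), and an asymptotically exact direct-sum theorem (Lemma 4).

## 2 Background

**Workloads and strategies.** A database is a vector of counts over $n$ cells. A workload $W$ and a strategy $A$ are real matrices with $n$ columns. We normalize strategies so that $\|A\|_1\le1$, where $\|A\|_1$ is the largest $\ell_1$ norm of a column. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the nuclear norm.

**The matrix mechanism** [4] measures $A$ with Laplace noise of scale $1/\epsilon$ and reconstructs $W$ linearly. It is $\epsilon$-differentially private. Its expected squared error is $(2/\epsilon^2)\operatorname{cost}(W,A)$, where
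$$\operatorname{cost}(W,A)=\min\{\|R\|_F^2: RA=W\}.$$
This equals $\|WA^+\|_F^2$ if such an $R$ exists, and is infinite otherwise. It depends on $A$ only through $A^TA$. Put
$$\operatorname{OPT}(W)=\min_A\operatorname{cost}(W,A),\qquad \gamma(W)=\operatorname{OPT}(W)^{1/3}.$$

**Splitting the budget.** For $c_i>0$, Hölder's inequality gives the familiar cube-root allocation (see [9]):
$$\min_{\alpha_i>0,\ \sum\alpha_i=1}\ \sum_i\frac{c_i}{\alpha_i^2}=\Big(\sum_i c_i^{1/3}\Big)^3.\tag{1}$$

**Lemma 1.**

(a) Every strategy can be replaced by one with at most $n^2+n$ rows and the same costs. Cost is lower semicontinuous, so optimal strategies exist.

(b) $\gamma(W+W')\le\gamma(W)+\gamma(W')$. The same bound holds for the stack of two workloads.

(c) $\operatorname{OPT}(W)\le\|W\|_F^2$, $\operatorname{OPT}(I_m)=m$ and $\operatorname{OPT}(\mathbf 1^T)=1$. Repeating columns does not change $\operatorname{OPT}$.

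*Proof.* (a) If $A$ has more rows $r_j$, there is a vector $v\ne0$ with $\sum v_jr_jr_j^T=0$ and $\sum_jv_j|r_j(x)|=0$ for every cell $x$. Scale it so that $\min v_j=-1$, and multiply row $j$ by $\sqrt{1+v_j}\le1+v_j/2$. This removes a row, preserves $A^TA$, and increases no column norm. Semicontinuity follows by taking convergent subsequences of bounded reconstruction matrices.

(b) Stack optimal strategies, scaled by $\alpha$ and $1-\alpha$, and apply (1).

(c) The identity strategy gives the first bound. Always $\operatorname{tr}(A^TA)^{-1}\ge m^2/\operatorname{tr}A^TA\ge m$. Any reconstruction of $\mathbf 1^T$ has a coefficient of magnitude at least 1, and the strategy $\mathbf 1^T$ attains cost 1. For the last claim, copy or delete columns of $A$. ∎

## 3 Problem Formulation

### 3.1 Setting

There are $k$ analysts with nonzero workloads $W_i$ and shares $s_i>0$ that sum to 1. Define the normalized error
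$$e_i(A)=\operatorname{cost}(W_i,A)/\operatorname{OPT}(W_i).$$
A Collect First mechanism chooses coefficients $\lambda_i>0$ and uses a strategy that minimizes $\sum_i\lambda_ie_i(A)$. We take this minimization to be exact, as do the proofs about the Utilitarian Mechanism in [1]. Our lower bounds hold for every minimizer.

### 3.2 The Sharing Incentive

Alone, analyst $i$ has error $2\operatorname{OPT}(W_i)/(s_i\epsilon)^2$. Her error in the joint release, divided by this, is her *ratio* $s_i^2e_i(A)$.

**Definition 1** ([1]). The Sharing Incentive holds if every analyst's ratio is at most 1.

The Weighted Utilitarian Mechanism minimizes the sum of the ratios, so it has $\lambda_i=s_i^2$. This reads the weights of [1] as multiplicities of queries. Section 7 shows that reading them as row scalings gives an unbounded violation.

**Example 1.** Let $\epsilon=1$. Hana wants a histogram on five cells, Tom wants its total, and each has share $1/2$. Alone, their errors are 40 and 8.

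Spending half of the budget on each workload gives errors $100/3$ and $20/3$. Both analysts gain, and their ratios sum to $5/3$. Measuring only the histogram gives errors 10 and 10. The ratios now sum to $3/2$, which the mechanism prefers, although Tom is worse off than alone.

### 3.3 Problem Statement

**Problem 1.** For a given way of choosing weights, find the supremum of the largest ratio over all domains and workloads. Find weights that make this worst-case ratio as small as possible.

## 4 Weighting Paradigms

**Local rules** set $\lambda_i=f(W_i,s_i,k)$, where $f$ is positive and does not change when cells or queries are reordered. The Utilitarian and Weighted Utilitarian Mechanisms are local. So is the *Share-Corrected Mechanism*, which we define by $\lambda_i=s_i^3$.

**Global rules** may inspect the whole instance before choosing the weights. We treat them in Section 8.

| Rule | Equal shares | Arbitrary shares |
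|---|---|---|
| Weighted Utilitarian | $2^{4/3}-o(1)$ | $(1+o(1))(16k/27)^{2/3}$ |
| Share-Corrected | $2^{4/3}-o(1)$ | $2^{4/3}-o(1)$ |
| Any local rule | $\ge2^{4/3}-o(1)$ | $\ge2^{4/3}-o(1)$ |

*Table 1: Worst-case ratios as $k\to\infty$.*

## 5 A Five-Cell Counterexample

For a strategy $A$ on $m$ cells, write $H=\operatorname{cost}(I_m,A)/m$ and $T=\operatorname{cost}(\mathbf 1^T,A)$. In Example 1 the mechanism minimizes $H+T$, and Tom's ratio is $T/4$. The identity strategy has $H+T=6$.

**Theorem 1.** On five cells, every strategy with $T\le4$ has $H+T>6.07$. Hence the Weighted Utilitarian Mechanism violates the Sharing Incentive in Example 1. It does so even if the joint objective is minimized only to within 1%.

We first set up notation for general $m$. We may assume that $A$ has rank $m$, since otherwise $H=\infty$. Let $G=A^TA$ and $b=AG^{-1}\mathbf 1$. Then $H=\operatorname{tr}G^{-1}/m$, $T=|b|^2$, and $\langle b,a\rangle=1$ for every column $a$ of $A$.

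Negate and reorder rows so that $B:=b_1\ge b_2\ge\dots\ge0$. Put $\beta_j=b_j/B$ and $h=1-1/B$. Every column $a$ satisfies
$$\sum_j\big(|a_j|-\beta_ja_j\big)\le h.\tag{2}$$
Each term is nonnegative, so $B\ge1$. If $B=1$, then $b_j=1$ in every nonzero row, and hence $b_1=\dots=b_m=1$.

Inequality (2) limits the budget left for telling cells apart. The next lemma turns such a limit into an error bound. It is a weighted form of the argument behind the singular value bound [6].

**Lemma 2.** Let $D$ be a nonnegative diagonal matrix and let $O$ have $d$ orthonormal columns.

(a) $\|DO\|_*$ is at least the sum of the $d$ smallest diagonal entries of $D$.

(b) If $X=O(X^TX)^{1/2}$ has rank $d$, then $\operatorname{tr}(X^TX)^{-1}\cdot\|DX\|_F^2\ge\|DO\|_*^2$.

*Proof.* For (a), apply Cauchy interlacing to $O^TD^2O$. For (b), apply $\|PQ\|_*\le\|P\|_F\|Q\|_F$ to $DO=DX\,(X^TX)^{-1/2}$. ∎

*Proof of Theorem 1.* Since $T<5$, we have $B>1$. Put $w=\sqrt T$ and $y=w/B$. Then
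$$1\le y<w\le2,\qquad h=1-y/w,\qquad \sum_{j\ge2}\beta_j^2=y^2-1.$$
Let $D=\operatorname{diag}(1-\beta_j^2)$, whose first entry is zero. Let the columns of $Z\in\mathbb R^{5\times4}$ be an orthonormal basis of $\mathbf 1^\perp$.

*Step 1: the columns lie in a small ball.* Let $\delta_j$ be the $j$th unit vector. By (2), for each column $a$ the vector $Da/h$ lies in the convex hull of the points $(\beta_j\pm1)\delta_j$ with $j\ge2$. The squared distance from such a point to $\frac34(0,\beta_2,\beta_3,\dots)$ is
$$\tfrac9{16}(y^2-1)+1\pm\tfrac12\beta_j-\tfrac12\beta_j^2\le\tfrac9{16}(1+y^2).$$
Now $\|DAZ\|_F^2$ is the sum of the squared distances from the five vectors $Da$ to their mean, and the mean minimizes that sum. Therefore
$$\|DAZ\|_F^2\le\tfrac{45}{16}h^2(1+y^2).$$

*Step 2: the histogram error is large.* Write $AZ=O(Z^TGZ)^{1/2}$. The columns of $O$ are orthonormal and orthogonal to $b$. So the first row of $O$ has squared norm at most $1-B^2/T=1-y^{-2}$.

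Delete that row. The remaining matrix has singular values $1,1,1,\sigma$ with $1/y\le\sigma\le1$. It is thus within nuclear distance $1-1/y$ of a matrix with orthonormal columns. The entries of $D$ are at most 1, so Lemma 2(a) on the rows $j\ge2$ gives
$$\|DO\|_*\ge4-(y^2-1)-(1-1/y)=4+1/y-y^2>0.$$
Also
$$\operatorname{tr}G^{-1}=T/5+\operatorname{tr}Z^TG^{-1}Z\ge T/5+\operatorname{tr}(Z^TGZ)^{-1}.$$
Lemma 2(b) with $X=AZ$ now yields
$$H+T\ge1.04\,w^2+\Big(\frac{w\,K(y)}{5(w-y)}\Big)^2,\qquad K(y)=\frac{4(4+1/y-y^2)}{3\sqrt{1+y^2}}.\tag{3}$$

*Step 3: evaluating the bound.* Let $\Lambda(y)=8-4.3y$ on $[1,\frac54]$ and $\Lambda(y)=3.5(2-y)$ on $[\frac54,2]$. We claim that $K\ge\Lambda$. The table bounds $1/y$ by tangents. Its bounds on $\sqrt{1+y^2}$ need checking only at the endpoints, by convexity.

| Interval | $1/y\ge$ | $\sqrt{1+y^2}\le$ | $\frac34\sqrt{1+y^2}\,(K-\Lambda)\ge$ |
|---|---|---|---|
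| $[1,\frac54]$ | $1.8-0.81y$ | $0.75y+0.665$ | $1.41y^2-3.17y+1.81$ |
| $[\frac54,2]$ | $1.4-0.49y$ | $0.85y+0.54$ | $1.23y^2-3.535y+2.565$ |

Both quadratics have negative discriminant, which proves the claim.

For fixed $w$, the function $\Lambda(y)/(w-y)$ is monotone on each piece. As $y\to w$ it tends to infinity, unless $w=2$, when it is constant on the last piece. Its minimum on $[1,w)$ is therefore attained at some $y_0\in\{1,\frac54\}$ with $y_0<w$. Applying (1) to (3) with $\alpha_1=y_0/w$ gives
$$H+T\ge\Big((1.04\,y_0^2)^{1/3}+(\Lambda(y_0)/5)^{2/3}\Big)^3.$$
The inner sum exceeds $1.013+0.818$ for $y_0=1$, and $1.175+0.650$ for $y_0=\frac54$. Finally, $1.825^3>6.07$. ∎

For two analysts, the Sharing Incentive coincides with the Non-Interference property of [1]. So Theorem 1 also proves that the mechanism violates Non-Interference, which [1] showed experimentally.

## 6 The Share-Corrected Mechanism

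**Theorem 2.** Let $A$ minimize $\sum_j\lambda_je_j$, and put $p_i=\lambda_i^{1/3}/\sum_j\lambda_j^{1/3}$. Then $p_i^2e_i(A)<2^{4/3}$ for every $i$. In particular, every ratio of the Share-Corrected Mechanism is less than $2^{4/3}$.

*Proof.* Rescale so that $\lambda_j=p_j^3$, and let $F$ be the optimal value. Let $A_j$ be optimal for $W_j$. Stacking the matrices $p_jA_j$ gives $e_j\le p_j^{-2}$, so $F\le1$.

Let $e=e_i(A)$ and $t=e^{-1/2}$. Consider the strategy
$$A'=\frac1{1+t}\begin{bmatrix}A\\ tA_i\end{bmatrix}.$$
Every error grows by a factor of at most $(1+t)^2$. Analyst $i$ now has two independent unbiased estimates, each with normalized error $(1+t)^2e$, and can average them. Optimality of $A$ gives $F\le(1+t)^2(F-p_i^3e/2)$. Hence
$$p_i^3e/2\le F\big(1-(1+t)^{-2}\big)<2t,$$
which says that $p_i^3e^{3/2}<4$. ∎

The numbers $p_i$ act as effective shares. The original weights make $p_i$ proportional to $s_i^{2/3}$, which undervalues an analyst with a large share. The corrected weights make $p_i=s_i$.

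## 7 Limits of Local Rules

**Theorem 3.** With $k$ equal shares, the worst-case ratio of the Weighted Utilitarian Mechanism lies between $2^{4/3}-O(k^{-1/2})$ and $2^{4/3}$. Over arbitrary shares it is $(1+o(1))(16k/27)^{2/3}$.

**Theorem 4.** Every local rule has an instance with $k$ equal shares on which some ratio is at least $2^{4/3}-O(k^{-1/2})$. The implied constant is absolute.

We first find how much weight a total can carry before it is worth measuring. We then show that workloads on different large attributes compete fully for the budget. Together, these facts give an analyst whom the optimizer leaves with large error.

### 7.1 A histogram and its total

Let $\varphi_m(\mu)$ be the minimum of $H+\mu T$ over strategies on $m$ cells.

**Lemma 3.** For every strategy on $m\ge2$ cells with $H<\infty$, there is $t\ge0$ such that
$$H\ge(1-1/m)^2(1+t)^2,\qquad T\ge\frac{(1+t)^2}{t^2+1/(m-1)}.\tag{4}$$
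Consequently, for $0\le\mu\le4m^{-3/2}$,
$$(1-1/m)^2(1+\mu m)\le\varphi_m(\mu)\le1+\mu m.\tag{5}$$

*Proof.* Use the notation of Section 5. Let $\bar b$ be the average of $b_2,\dots,b_m$, so that $T\ge B^2+(m-1)\bar b^2$. If $\bar b\ge1$, take $t=0$ and use $H\ge1$.

Otherwise $B>1$, and we take $t=(1-\bar b)/(B-1)$. Let $D=\operatorname{diag}(1-\beta_j)$. By (2), $\|DA\|_F^2\le mh^2$. Lemma 2 gives
$$mH\cdot mh^2\ge(m-1)^2(1-\bar b/B)^2.$$
This is the first bound, because $(1-\bar b/B)/h=1+t$. The second follows from Cauchy–Schwarz applied to $1+t=tB+\bar b$.

The identity strategy gives the upper bound in (5). For the lower bound, (4) implies $T\ge(1-1/m)^2\,m/(1+mt^2)$. Using $1/(1+z^2)\ge1-z/2$ for $z\ge0$, we get
$$H+\mu T\ge(1-1/m)^2\big(1+2t+\mu m-\mu m^{3/2}t/2\big).$$
The terms in $t$ have a nonnegative sum when $\mu\le4m^{-3/2}$. ∎

**Remark.** Suppose that the weights of [1] scale the rows of each workload. For a histogram and its total with equal shares, the objective is then proportional to $H/m+T$. By (1) its minimum is at most $(1+m^{-1/3})^3$, so $T\to1$ as $m\to\infty$. By (4), this forces $t\to\infty$ and $H\to\infty$. The violation is thus unbounded already for two analysts.

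### 7.2 Workloads on different attributes

Fix matrices $V_1,\dots,V_q$, where $V_i$ has $m_i$ columns. Consider records with $q$ attributes. Attribute $i$ is a pair $(g,c)\in[M]\times[m_i]$, and we call $g$ its *group*. For each $i$ and $g$, the workload $W^{(M)}$ applies $V_i/\sqrt M$ to the histogram of $c$ among the records whose $i$th attribute has group $g$.

**Lemma 4.** $\displaystyle\lim_{M\to\infty}\gamma(W^{(M)})=\sum_i\gamma(V_i)$.

*Proof.* Let $C=(\sum_i\gamma(V_i))^3$. Running an optimal strategy for $V_i$ on each group answers the queries on attribute $i$ at cost $\operatorname{OPT}(V_i)$. So Lemma 1(b) gives $\operatorname{OPT}(W^{(M)})\le C$.

For the converse, take an optimal strategy with columns $a_x$. Let $R_{ig}$ be its reconstruction matrix for the unscaled queries $V_i$ on group $g$. Let $\nu_{ij}$ be the average over $g$ of the squared norm of column $j$ of $R_{ig}$. Then $\sum_{i,j}\nu_{ij}=\operatorname{OPT}(W^{(M)})\le C$.

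*Step 1: remove heavily used measurements.* Fix $i$, and call $j$ heavy if $\nu_{ij}>M^{-1/2}$. There are at most $C\sqrt M$ heavy indices. Each entry of a heavy column, viewed as a function of $g$, is a vector in $\mathbb R^M$. Let $\Pi_i$ be the orthogonal projection onto the span of these vectors. Its rank is $O(\sqrt M)$. Define
$$R'_{ig}=\sum_{g'}(I-\Pi_i)_{gg'}R_{ig'}.$$
The heavy columns now vanish. Since a projection does not increase norms, the new averages satisfy $\nu'_{ij}\le\min(\nu_{ij},M^{-1/2})$. If attribute $i$ of cell $x$ is $(g,c)$, then
$$R'_{ig}a_x=\big(1-(\Pi_i)_{gg}\big)\cdot(\text{column }c\text{ of }V_i).\tag{6}$$

*Step 2: find groups that use disjoint measurements.* Fix $\eta\in(0,1)$ and choose $g_1,\dots,g_q$ independently and uniformly. Let $J_i$ index the columns of $R'_{ig_i}$ of norm greater than $\eta$, and let $\pi_i=(\Pi_i)_{g_ig_i}$. For $i\ne i'$, Markov's inequality gives
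$$\Pr[J_i\cap J_{i'}\ne\emptyset]\le\sum_j\frac{\nu'_{ij}\nu'_{i'j}}{\eta^4}\le\frac{C}{\eta^4\sqrt M},\qquad \Pr[\pi_i>\eta]=O\Big(\frac1{\eta\sqrt M}\Big).$$
Both tend to zero. We can therefore fix groups for which the $J_i$ are disjoint, every $\pi_i\le\eta$, and
$$\sum_i\|R'_{ig_i}\|_F^2\le(1+o(1))\operatorname{OPT}(W^{(M)}).$$

*Step 3: split the budget.* Consider only cells with these groups. For each $i$ and $c$, among the cells whose $i$th attribute is $(g_i,c)$, choose one that minimizes the $\ell_1$ norm of $a_x$ on $J_i$. Let column $c$ of $A_i$ be this $a_x$, set to zero outside $J_i$. Put $\alpha_i=\|A_i\|_1$, attained at column $c_i$.

The cell with attributes $(g_i,c_i)_{i\le q}$ has $\ell_1$ mass at least $\alpha_i$ on each $J_i$. Hence $\sum_i\alpha_i\le1$.

By (6), $(1-\pi_i)V_i=R'_{ig_i}A_i+E_i$, where every column of $E_i$ has norm at most $\eta$. Lemma 1 gives
$$(1-\eta)^{2/3}\gamma(V_i)\le\alpha_i^{2/3}\|R'_{ig_i}\|_F^{2/3}+(m_i\eta^2)^{1/3}.$$
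Sum over $i$. By Hölder's inequality, the first terms on the right sum to at most $(1+o(1))\gamma(W^{(M)})$. Let $M\to\infty$ and then $\eta\to0$. ∎

### 7.3 The hard instance

The following observation converts optimal values into individual errors. Fix all coefficients except the coefficient $\lambda$ of analyst 0, and let $F(\lambda)$ be the optimal value. It is a minimum of affine functions, so it is concave.

Suppose that $A$ is optimal at some $\lambda\le\lambda_-<\lambda_+$. Then $F(\lambda_+)\le F(\lambda)+(\lambda_+-\lambda)e_0(A)$, and concavity gives
$$e_0(A)\ge\frac{F(\lambda_+)-F(\lambda_-)}{\lambda_+-\lambda_-}.\tag{7}$$

Now take $qr$ attributes with values in $[M]\times[m]$. Analysts $1,\dots,q$ own disjoint sets of $r$ attributes, and each asks for the one-way marginals of her own attributes. Analyst 0 asks for the marginal of the group on all $qr$ attributes.

**Lemma 5.** Let $\lambda_->0$ and suppose that $u=q\lambda_-^{-1/3}\ge2$. There is an $m$, depending only on $u$, with the following property. For every $r$, all sufficiently large $M$ and all $0<\lambda\le\lambda_-$, each minimizer of $\lambda e_0+\sum_{i=1}^qe_i$ has
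$$e_0\ge2^{4/3}u^2-O(u^{3/2}).$$
The implied constant is absolute.

*Proof.* By Lemma 4, $\operatorname{OPT}(W_0)\sim(qr)^3M$, and $\operatorname{OPT}(W_i)\sim r^3Mm$ for $i\ge1$. So, up to a factor $1+o(1)$ that is uniform in $A$, the objective is the cost of $W^{(M)}$ built from $qr$ copies of
$$V=r^{-3/2}\begin{bmatrix}I_m/\sqrt m\\ \sqrt{\lambda/q^3}\,\mathbf 1^T\end{bmatrix}.$$
A second use of Lemma 4 shows that $F(\lambda)\to q^3\varphi_m(\lambda/q^3)$ for each fixed $\lambda$.

Set $\tau=u^{-1/2}$, $\lambda_+=(1+\tau)\lambda_-$ and $m=\lfloor(4u^3/(1+\tau))^{2/3}\rfloor$. Then $\lambda_+/q^3\le4m^{-3/2}$. By (5), the limit of the right side of (7) is at least
$$m-\frac{2u^3}{\tau m}\Big(1+\frac4{\sqrt m}\Big)=2^{4/3}u^2-O(u^{3/2}).\qquad∎$$

This proof uses only optimal values. By Lemma 1(c), it also applies when the domain has further detail that no query uses.

*Proof of Theorem 3.* For equal shares, Theorem 2 gives the upper bound. For the lower bound, apply Lemma 5 with $q=k-1$, $r=1$ and $\lambda_-=1$, and divide by $k^2$.

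For arbitrary shares, $p_i$ is proportional to $s_i^{2/3}$. By concavity,
$$\frac{s_i}{p_i}=s_i^{1/3}\sum_js_j^{2/3}\le s_i+\big(s_i(1-s_i)^2(k-1)\big)^{1/3}\le1+(4k/27)^{1/3}.$$
Theorem 2 therefore bounds every ratio by $(1+o(1))(16k/27)^{2/3}$.

For the matching example, give analyst 0 share $1/3$ and each of the other $q=k-1$ analysts share $2/(3q)$. Her relative coefficient is $\lambda_-=q^2/4$, so $u=(4q)^{1/3}$. By Lemma 5, her ratio $e_0/9$ is at least $(1-o(1))(16k/27)^{2/3}$. ∎

A different rule might give extra weight to workloads like that of analyst 0. We defeat this with a chain of workloads, in which each plays analyst 0 against copies of the previous one.

*Proof of Theorem 4.* We may assume that $k\ge4$. Put $q=k-1$ and $\lambda_-=1+1/k$, so that $u=k-O(1)$. Take $m$ from Lemma 5, and choose $L$ with $\lambda_-^L\ge9$.

Use $q^{L+1}+1$ attributes with values in $[M]\times[m]^L$, where $M$ is sufficiently large. A workload of *type* $\ell\in\{0,\dots,L\}$ consists of the one-way marginals of $q^\ell$ attributes, each with its last $\ell$ coordinates ignored. Workloads of one type differ only by a reordering of cells and queries. The rule therefore gives them a common coefficient $c_\ell$ at share $1/k$.

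Suppose first that $c_{\ell+1}\le\lambda_-c_\ell$ for some $\ell<L$. Take $q$ analysts of type $\ell$ on disjoint attributes, and one analyst of type $\ell+1$ on the union of these attributes. Lemma 5 applies with $r=q^\ell$ and $Mm^{L-\ell-1}$ groups. It gives a ratio of at least $2^{4/3}-O(k^{-1/2})$.

Otherwise $c_0/c_L\le1/9$. Take $q$ analysts of type $L$ and an analyst 0 of type 0, all on disjoint attributes. Normalize the coefficient of type $L$ to 1. Lemma 4 gives $F(\lambda)\to(q+\lambda^{1/3})^3$. Apply (7) at the points $1/9$ and $1/8$. The limiting slope is at least the derivative at $1/8$, which is $(2q+1)^2$. So the ratio of analyst 0 is at least $(2-1/k)^2-o(1)$, which exceeds $2^{4/3}$ for large $M$. ∎

## 8 Global Rules

Tuning the weights to the instance does not always help. As an analyst's weight rises, the optimum can jump from giving her too little to giving her too much.

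**Theorem 5.** There is an instance with two analysts, unequal shares and counting queries (some repeated) on which every optimal strategy, for every choice of positive analyst weights, violates the Sharing Incentive.

*Proof.* The domain has two disjoint blocks, of sizes $m$ and $m^2$. Hana asks for each cell of the first block $m$ times, and for each cell of the second block once. Tom asks for the two block totals. His share is $5/(4\sqrt m)$. Their optimal stand-alone costs are $2m^2$ and $2$. Write
$$X=2\sqrt m\,(e_{\rm Hana}-1),\qquad Y=2e_{\rm Tom}/m.$$
As $m\to\infty$, the Sharing Incentive requires $X\le5+o(1)$ and $Y\le32/25$. For $z_1\ge0$ and $z_2>0$, define
$$f(z)=2z_1+2z_2,\qquad g(z)=\frac1{1+z_1^2}+\frac1{z_2^2}.$$
For fixed $z$, put $t_j=z_j/\sqrt m$. On block $j$, use the stack of $I$ and $t_j\mathbf 1^T$, divided by $1+t_j$. This achieves $X\le f(z)+o(1)$ and $Y\le g(z)+o(1)$.

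Suppose that, for infinitely many $m$, some optimal strategy satisfies the Sharing Incentive. It minimizes $\alpha X+(1-\alpha)Y$ for some $\alpha\in(0,1)$. Restrict its columns to block $j$, which cannot increase the cost of that block's queries. Take $t_j$ from Lemma 3 and put $z_j=t_j\sqrt m$.

By (4), the bound on $X$ keeps $z$ bounded, and the bound on $Y$ keeps $z_2$ away from zero. Moreover $X\ge f(z)-o(1)$ and $Y\ge g(z)-o(1)$. Pass to a subsequence on which $z$ and $\alpha$ converge. The limit $z$ minimizes $\alpha f+(1-\alpha)g$ and satisfies
$$f(z)\le5,\qquad g(z)\le32/25.$$

Since $0<z_2<\infty$, the limit $\alpha$ lies in $(0,1)$. Put $\theta=(1-\alpha)/\alpha$. Then $z_2=\theta^{1/3}$, and $z_1$ minimizes $2z_1+\theta/(1+z_1^2)$. There are two cases.

- If $z_1=0$, comparison with $z_1=1$ gives $\theta\le4$. Then $g(z)\ge1+4^{-2/3}>32/25$.
- If $z_1>0$, comparison with 0 gives $\theta\ge2(1+z_1^2)/z_1\ge4$. Stationarity gives $\theta=(1+z_1^2)^2/z_1$, so $z_1\ge1$. Then $f(z)\ge2+2\cdot4^{1/3}>5$.

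Both cases are contradictions, so every sufficiently large $m$ works. ∎

**Theorem 6.** Every instance has positive weights, and a lottery over strategies optimal for those weights, under which every expected ratio is at most 1.

*Proof.* Let $E$ be the set of $v\in\mathbb R^k$ such that $v\ge e(A)$ for some strategy $A$. By Lemma 1(a), $E$ is closed.

Its convex hull $C$ is also closed. To see this, write a convergent sequence in $C$ as combinations of $k+1$ points of $E$, and pass to a subsequence. Points whose probabilities stay positive converge in $E$. The others contribute a nonnegative vector, and $C$ is upward closed.

Splitting the budget shows that $(\alpha_i^{-2})_i\in E$ for every positive probability vector $\alpha$. In particular, $v^*=(s_i^{-2})_i\in C$.

If $v^*$ is interior to $C$, minimize $\sum v_i$ over $v\in C$ with $v\le v^*$. Slater's condition gives multipliers $\mu_i\ge0$ such that the minimizer also minimizes $\sum(1+\mu_i)v_i$ over all of $C$.

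If $v^*$ is on the boundary, it minimizes $\sum\lambda_iv_i$ over $C$ for some nonzero $\lambda\ge0$. Then $\alpha=s$ minimizes $\sum\lambda_i/\alpha_i^2$. This forces $\lambda_i\propto s_i^3$, so $\lambda$ is positive.

In both cases, some $v\le v^*$ minimizes a positive linear form over $C$. Write $v$ as a convex combination of points of $E$. Each of them minimizes the same form, and so is the error vector of an optimal strategy. ∎

The lottery does not depend on the data, so the release remains $\epsilon$-differentially private.

## 9 Related Work

The model, the Collect First paradigm and the conjecture are due to Pujol et al. [1]. They also used a histogram and a total to refute the Sharing Incentive for uniform weights. The property itself comes from resource allocation [12]. Later multi-analyst work treats online queries [2] and analysts with different privilege levels [3]. We know of no earlier resolution of the conjecture, and no earlier tight bound on the violation.

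The matrix mechanism is due to Li et al. [4], and HDMM [5] is a practical heuristic for its selection step. The singular value bound of Li and Miklau [6] uses only the Euclidean norms of strategy columns. It therefore misses the effect behind our examples: a small Laplace measurement costs budget $t$ but adds information of order $t^2$. Hierarchical strategies are analyzed in [7, 8]. Lemma 3 compares the two-level hierarchy with all strategies.

For Gaussian noise, Xiao et al. [11] optimize directly under per-query accuracy constraints. It is classical that weighted sums can miss parts of a nonconvex Pareto frontier, and Theorem 6 uses the standard supporting-hyperplane argument [10].

## 10 Future Work

We do not determine the best ratio for global weights without a lottery. It is greater than 1 and at most $2^{4/3}$. The exact worst case for a fixed number of analysts or a fixed domain size is also open. Finally, our lower bounds allow one weight per analyst, and do not cover mechanisms that reweight individual queries.

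## 11 Conclusion

Under optimal selection, the Weighted Utilitarian Mechanism violates the Sharing Incentive on five cells. With unequal shares, its worst-case violation grows as $k^{2/3}$. One extra factor of the share in each weight reduces the violation to less than $2^{4/3}$, and no local rule has a better constant. For Collect First mechanisms with one weight per analyst, neither global weights nor a lottery over optimal strategies guarantees the Sharing Incentive alone. Together they guarantee it in expectation.
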